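# Strong duality for semidefinite programming without increasing the matrix order

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ramana, Tunçel, and Wolkowicz showed that Ramana's dual of a semidefinite program of order $n$ has the polar of the minimal cone as its set of multipliers. That dual uses linear matrix inequalities (LMIs) of order $2n$. We describe the same multipliers explicitly by LMIs of order $n$. For a feasible program with finite value and singularity degree at most $k$, where $1\le k\le n$, this gives a strong dual with $O(n\log(k+1))$ such LMIs.

The order is optimal, and the count is optimal up to a constant factor, among extended duals in which the data enter only through the objective and copies of the dual equations. For this class, with the number of primal variables unrestricted, the least number of LMIs of order at most $d\ge n$ is $\Theta\big(1+n\log(1+k/(d-n+1))\big)$. We also show that a feasible program with finite value over a homogeneous cone has an explicit strong dual over copies of the polar cone.

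**Key words.** semidefinite programming, strong duality, minimal cone, singularity degree, extended formulations, homogeneous cones

**AMS subject classifications.** 90C22, 90C46, 90C25

## 1. Introduction

### 1.1. The semidefinite program

Consider the program

$$\text{(P)}\qquad p^*=\sup\{c^Tx:\ Ax\preceq b,\ x\in\mathbb R^m\},$$

where $Ax=\sum_i x_iQ_i$ and $b,Q_1,\dots,Q_m$ belong to the space $\mathcal S_n$ of symmetric matrices of order $n$. This space carries the trace inner product, and $\mathcal P$ is its positive semidefinite cone. We write $A^*$ for the adjoint, $\mathcal R(X)$ for the range of $X$, and $K^+$ for the (nonnegative) polar of a cone $K$.

Throughout, (P) is feasible and $p^*$ is finite. A *strong dual* is a dual program that has optimal value $p^*$ and attains it. The *minimal cone* $\mathcal P^f$ is the smallest face of $\mathcal P$ that contains every feasible slack $b-Ax$.

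### 1.2. Background

**1.2.1. Strong duals.** Borwein and Wolkowicz [3] obtained a strong dual by letting the Lagrange multiplier range over $(\mathcal P^f)^+$. Ramana [16] found one that is an explicit semidefinite program. The main theorem of Ramana, Tunçel, and Wolkowicz [17] identifies the two: Ramana's constraints describe $(\mathcal P^f)^+$, with one LMI of order $2n$ for each step of facial reduction.

Pataki [13] extended this description to nice cones, and Liu and Pataki [11] treated all closed convex cones by means of an auxiliary cone that is generally not closed. The later semidefinite versions [12, 13, 14] retain the LMIs of order $2n$. Klep and Schweighofer [10] gave a dual of a different kind, based on sums of squares.

**1.2.2. The cones used in the dual.** The order of an LMI limits what it can express. Fawzi [6] for $n=3$, and Averkov [1] for all $n$, proved that $\mathcal P$ is not a projection of a set defined by finitely many LMIs of order less than $n$. Thus the LMIs of order $2n$ cannot be removed by a general reformulation of that cone.

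Pólik and Terlaky [15] also needed auxiliary cones in their strong duals for symmetric cone programs. They asked whether second-order cone programs have strong duals over Lorentz cones alone. Hu [9] recently proved that they do, by generating tangent directions with fixed linear maps. His construction is the closest to ours. Transcribed to $\mathcal P$, it uses on the order of $n^2$ LMIs for each reduction step.

### 1.3. Outline

Our main result, Theorem 4.1, strengthens the equivalence in [17]. If (P) has singularity degree at most $k$, $1\le k\le n$, then $(\mathcal P^f)^+$ is the multiplier set of an explicit program with at most

$$24\,n\lfloor\log_2k\rfloor+4n$$

LMIs, all of order $n$. One may always take $k=\min\{n,m+1\}$. The logarithm comes from two facts. Later reduction steps can be attempted with fewer LMIs than earlier ones, and only a limited number of these attempts can fail.

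Theorem 5.2 shows that this is best possible, up to a constant factor, within the class of extended duals defined in section 3.2. That class contains Ramana's dual and allows any number of auxiliary variables and of copies of the dual equations. For unrestricted $m$, the theorem determines the whole tradeoff between the order of the LMIs and their number.

Section 2 contains the geometry, and section 3 defines the duals. The equivalence is proved in section 4 and the lower bounds in section 5. Section 6 extends Hu's result from Lorentz cones to all homogeneous cones.

## 2. Geometry of the semidefinite cone

For a subspace $R\subset\mathbb R^n$, put

$$\mathcal S(R)=\{X\in\mathcal S_n:\mathcal R(X)\subset R\},\quad \mathcal P(R)=\mathcal P\cap\mathcal S(R),\quad \mathcal T(R)=\{W+W^T:\mathcal R(W)\subset R\}.$$

The faces of $\mathcal P$ are the cones $\mathcal P(R)$. In a basis adapted to $R\oplus R^\perp$, the space $\mathcal T(R)$ consists of the symmetric matrices whose second diagonal block is zero. Hence

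$$\mathcal P(R^\perp)^\perp=\mathcal T(R),\qquad \mathcal P(R^\perp)^+=\mathcal P+\mathcal T(R).\tag{2.1}$$

A *layer* is a convex cone $\mathcal G\subset\mathcal P\times\mathcal S_n$ that contains $\mathcal P\times\{0\}$ and satisfies

$$(U,V)\in\mathcal G\ \Longrightarrow\ V\in\mathcal T(\mathcal R(U)).$$

It is *complete at $R$* if, for every $U\succeq0$ with range $R$ and every $V\in\mathcal T(R)$, there is $\alpha>0$ with $(\alpha U,V)\in\mathcal G$.

Layers that are complete everywhere correspond to the mappings in [13, Corollary 3]. We shall also use layers that are complete only at some subspaces. The first lemma is a small variation of [17, Lemma 2.1].

**Lemma 2.1.** *Let $1\le r\le n$, and split the columns of an $n\times n$ matrix $W$ into $\lceil n/r\rceil$ groups $W_j$ of at most $r$ columns. Then*

$$\mathcal G^{[r]}=\left\{(U,W+W^T):\ \text{for some }\beta,\ \begin{bmatrix}\beta I&W_j^T\\ W_j&U\end{bmatrix}\succeq0\ \text{ for all }j\right\}$$

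*is a layer that is complete at every subspace.*

*Proof.* The LMIs imply $U\succeq0$ and $\mathcal R(W)\subset\mathcal R(U)$. Conversely, under these conditions $\alpha U\succeq W_jW_j^T$ for large $\alpha$. Take $\beta=1$ and use Schur complements. ∎

The next lemma is a matrix analogue of Hu's device [9, section 3.2].

**Lemma 2.2.** *Fix $n\times n$ matrices $H_1,\dots,H_B$. Let $\mathcal G$ be the set of pairs $(U,V)$ for which there are $X_1,\dots,X_B\in\mathcal S_n$ with*

$$U+X_j\succeq0\ \ (1\le j\le B),\qquad U-\sum_jX_j\succeq0,\qquad V=\sum_j(H_jX_j+X_jH_j^T).\tag{2.2}$$

*Then $\mathcal G$ is a layer. It is complete at $R$ if every $V\in\mathcal T(R)$ satisfies the last equation for some $X_j\in\mathcal S(R)$.*

*Proof.* The $B+1$ semidefinite matrices in (2.2) add up to $(B+1)U$. So $U\succeq0$, and each of them has its range in $\mathcal R(U)$. The same then holds for $X_j$ and $X_jH_j^T$, which gives $V\in\mathcal T(\mathcal R(U))$. Taking all $X_j=0$ gives $\mathcal P\times\{0\}\subset\mathcal G$.

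If $U\succeq 0$ has range $R$ and all $X_j\in\mathcal S(R)$, the inequalities hold once $U$ is replaced by a large multiple. ∎

To choose the $H_j$, identify $\mathbb R^n$ with the polynomials of degree less than $n$, using the monomial basis. For $1\le s\le n$ and $\theta\in\mathbb R$, let $E_s(\theta)$ be the $s\times n$ matrix that sends a polynomial to its first $s$ Taylor coefficients at $\theta$. Call $\theta$ *$s$-regular for $R$* if $E_s(\theta)R=\mathbb R^s$. This property passes from $R$ to every larger subspace.

Let $D=\operatorname{Diag}(1,\dots,s)$. For a finite set $\Theta\subset\mathbb R$, let $\mathcal G(s,\Theta)$ be the layer (2.2) formed with the matrices

$$E_s(\theta)^TE_s(\theta),\qquad E_s(\theta)^TDE_s(\theta)\qquad(\theta\in\Theta).$$

It has $2|\Theta|+1$ LMIs of order $n$.

**Lemma 2.3.** *If $\Theta$ contains $\lceil n/s\rceil$ points that are $s$-regular for $R$, then $\mathcal G(s,\Theta)$ is complete at $R$.*

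*Proof.* Write $V\in\mathcal T(R)$ as $W+W^T$, where the rows of $W$ lie in $R$. A polynomial of degree less than $n$ with $\lceil n/s\rceil$ zeros of multiplicity at least $s$ is zero. So the matrices $E_s(\theta)$ at the regular points, stacked together, have a left inverse. Consequently $W=\sum_\theta E_s(\theta)^TC_\theta$, where the sum is over regular points and the rows of each $C_\theta$ lie in $R$.

Fix one such point and write $E=E_s(\theta)$, $C=C_\theta$. By Lemma 2.2, it suffices to solve

$$EX+DEX'=C,\qquad X,X'\in\mathcal S(R).$$

Choose an $n\times s$ matrix $\Gamma$ with columns in $R$ and $E\Gamma=I$. Define $S'\in\mathcal S_s$ to have zero diagonal and

$$S'_{ij}=\frac{(CE^T)_{ij}-(CE^T)_{ji}}{i-j}\qquad(i\ne j).$$

Then $S=CE^T-DS'$ is symmetric. Put

$$X'=\Gamma S'\Gamma^T,\qquad C'=C-DEX',\qquad X=\Gamma C'+C'^T\Gamma^T-\Gamma S\Gamma^T.$$

The rows of $C'$ lie in $R$, so $X,X'\in\mathcal S(R)$. Since $C'E^T=S$, we have $EX=C'$, as required. ∎

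The following count is the Wronskian argument that Guruswami and Kopparty [8] use for subspace designs.

**Lemma 2.4.** *If $\dim R\ge2s-1$, then fewer than $2n$ real numbers fail to be $s$-regular for $R$. For $s=1$, at most $n-1$ fail.*

*Proof.* We may assume $\dim R=2s-1$. The Wronskian of a basis of $R$ is a nonzero polynomial of degree at most $(2s-1)(n-1)$. A change of basis multiplies it by a nonzero constant.

Given $\theta$, choose a basis whose orders of vanishing at $\theta$ are $o_1<\dots<o_{2s-1}$. Expanding the determinant shows that the Wronskian vanishes at $\theta$ to order at least $\sum_i(o_i-i+1)$.

If $o_s=s-1$, then $\theta$ is $s$-regular. Otherwise $o_i\ge i$ for all $i\ge s$, and the sum is at least $s$. So at most $(2s-1)(n-1)/s$ points fail. ∎

## 3. Duality schemes

### 3.1. Regularization

The regularized dual

$$\text{(DRP)}\qquad \min\{\operatorname{trace}bY:\ A^*Y=c,\ Y\in(\mathcal P^f)^+\}$$

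is a strong dual of (P). The same holds with any closed convex cone in place of $\mathcal P$; see [3], [17, section 3.2], and [13].

Let

$$\mathcal N=\{Y\in\mathcal S_n:A^*Y=0,\ \operatorname{trace}bY=0\}.$$

Put $R_0=\{0\}$, and let $R_{i+1}$ be the largest range of a matrix in the convex cone $\mathcal P\cap(\mathcal N+\mathcal T(R_i))$. Since $\mathcal S(R_i)\subset\mathcal T(R_i)$, these subspaces increase. The *singularity degree* $\sigma$ (compare Sturm [20]) is the least $i$ with $R_{i+1}=R_i$. Thus $\dim R_i\ge i$ for $i\le\sigma$, and $R_i=R_\sigma$ for $i\ge\sigma$.

We include the short proof of the following standard facts.

**Lemma 3.1.** *We have $\mathcal P^f=\mathcal P(R_\sigma^\perp)$ and $\sigma\le\min\{n,m+1\}$.*

*Proof.* Every feasible slack is orthogonal to $\mathcal N$. By induction and (2.1), it lies in each $\mathcal P(R_i^\perp)$.

Suppose no slack lies in the relative interior of $F=\mathcal P(R_\sigma^\perp)$. Then the affine space of slacks can be separated from $F$ by a hyperplane not containing $F$ [18, Theorem 20.2]. As the two sets meet, this gives $Y\in\mathcal N\cap F^+$ with $Y\notin F^\perp$. By (2.1), $Y=U+V$ with $U\succeq0$, $V\in\mathcal T(R_\sigma)$, and $\mathcal R(U)\not\subset R_\sigma$. This contradicts $R_{\sigma+1}=R_\sigma$. Hence $F=\mathcal P^f$.

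Clearly $\sigma\le n$. Assume $\sigma\geq1$. The space $\mathcal L_i=(\mathcal N+\mathcal T(R_i))^\perp$ determines $R_{i+1}$, so $\mathcal L_0\supsetneq\dots\supsetneq\mathcal L_{\sigma-1}$. Also $\dim\mathcal L_0\le m+1$. If equality holds, every feasible slack is a nonzero element of $\mathcal L_{\sigma-1}$. In either case $\sigma-1\le m$. ∎

The term $m+1$ cannot be replaced by the $m$ stated in [17, Theorem 4.1]. For example, take $n=3$, $m=1$, $b=e_1e_1^T$, and $Q_1=e_2e_2^T+e_1e_3^T+e_3e_1^T$. Then $R_1=\operatorname{span}\{e_3\}$ and $R_2=\operatorname{span}\{e_2,e_3\}$.

### 3.2. Extended duals

A *scheme* of order $n$ consists of affine maps

$$X_j:\mathbb R^\nu\to\mathcal S_{d_j}\quad(1\le j\le J),\qquad Y_i:\mathbb R^\nu\to\mathcal S_n\quad(0\le i\le\rho),$$

with $J\ge1$, that do not depend on $A,b,c$. It assigns to (P) the *extended dual*

$$\text{(ED)}\qquad\begin{array}{ll}\min&\operatorname{trace}bY_0(z)\\ \text{subject to}&A^*Y_0(z)=c,\\ &Y_i(z)\in\mathcal N\quad(1\le i\le\rho),\\ &X_j(z)\succeq0\quad(1\le j\le J).\end{array}$$

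The numbers $\nu$ and $\rho$ are unrestricted. Linear equations that do not involve the data can be absorbed into the parametrization. The explicit semidefinite duals in [13, 16, 17] have this form.

The scheme is *$k$-exact* if (ED) is a strong dual for every feasible (P) of order $n$ with finite value and $\sigma\le k$.

Given layers $\mathcal G_1,\dots,\mathcal G_L$, put $U_0=V_0=0$ and consider the system

$$U_\ell-U_{\ell-1}+V_{\ell-1}\in\mathcal N,\qquad(U_\ell,V_\ell)\in\mathcal G_\ell\qquad(1\le\ell\le L).\tag{3.1}$$

Let $\mathcal V$ be the set of all $V_L$ that occur in its solutions. The *layered dual* is

$$\text{(LD)}\qquad\min\{\operatorname{trace}b(U+V_L):\ A^*(U+V_L)=c,\ U\succeq0,\ (3.1)\text{ holds}\}.$$

Its multiplier set is $\mathcal P+\mathcal V$. With the layers of section 2, it is an extended dual. The choice $\mathcal G_\ell=\mathcal G^{[n]}$ gives a version of Ramana's dual.

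## 4. Equivalence of the duals

### 4.1. LMIs of order $n$

We say that $R$ is *reached at $\ell$* if there are $U_1,\dots,U_\ell$ and $V_1,\dots,V_{\ell-1}$ such that:

- the linear conditions of (3.1) hold up to index $\ell$;
- its cone conditions hold up to index $\ell-1$;
- $U_\ell\succeq0$ and $\mathcal R(U_\ell)=R$.

These requirements are preserved when all the matrices are multiplied by the same positive number.

**Lemma 4.1.** *For any layers $\mathcal G_1,\dots,\mathcal G_L$, the following hold.*

1. *$\mathcal V\subset(\mathcal P^f)^\perp$.*
2. *$R_1$ is reached at $1$. If $R_i$ is reached at $\ell<L$, then it is reached at $\ell+1$. If, in addition, $\mathcal G_\ell$ is complete at $R_i$, then $R_{i+1}$ is reached at $\ell+1$.*
3. *If $R_\sigma$ is reached at $L$ and $\mathcal G_L$ is complete at $R_\sigma$, then $\mathcal V=(\mathcal P^f)^\perp$.*

*Proof.* If $\mathcal R(U_{\ell-1})\subset R_\sigma$, then (3.1) gives $U_\ell\in\mathcal P\cap(\mathcal N+\mathcal T(R_\sigma))$, so $\mathcal R(U_\ell)\subset R_\sigma$. By induction, $V_L\in\mathcal T(R_\sigma)=(\mathcal P^f)^\perp$. This is part 1.

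The first assertion of part 2 is the definition of $R_1$. For the second, take $V_\ell=0$ and $U_{\ell+1}=U_\ell$. For the third, choose $U'\succeq0$ with range $R_{i+1}$ and $V\in\mathcal T(R_i)$ such that $U'+V\in\mathcal N$. Scale the matrices already chosen so that $(U_\ell,V)\in\mathcal G_\ell$. Then put $V_\ell=V$ and $U_{\ell+1}=U_\ell+U'$.

The same scaling, for an arbitrary $V\in\mathcal T(R_\sigma)$, proves part 3. ∎

Fix $1\le k\le n$ and let $h=\lfloor\log_2k\rfloor$. We arrange the layers in $h$ *phases*, indexed in increasing order by $s=1,2,4,\dots,2^{h-1}$, followed by one last layer.

**Phase $s$.** Let $q=\lceil n/s\rceil$. Divide $\{1,\dots,4s(2q-1)\}$ into $4s$ disjoint sets $\Theta$ of $2q-1$ consecutive integers. The phase consists of the $4s$ layers $\mathcal G(s,\Theta)$.

**Last layer.** This is $\mathcal G(1,\{1,\dots,2n-1\})$.

**Theorem 4.1.** *Let (P) be feasible with finite value, and let $\sigma\le k$, where $1\le k\le n$; the choice $k=\min\{n,m+1\}$ is always allowed. With the layers above,*

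$$\mathcal V=(\mathcal P^f)^\perp,\qquad\mathcal P+\mathcal V=(\mathcal P^f)^+.\tag{4.1}$$

*Hence (LD) has the same multipliers as (DRP) and is a strong dual of (P).*

*It has fewer than $4k$ layers and at most $24n\lfloor\log_2k\rfloor+4n$ LMIs, all of order $n$. Its coefficients, apart from the data of (P), are integers with $O(n\log(n+1))$ bits.*

*Proof.* We show by induction over the phases that $R_{2s-1}$ is reached at the first layer of phase $s$, and that $R_{4s-1}$ is reached at the layer following that phase. Lemma 4.1 starts the induction at $s=1$.

Suppose $R_{2s-1}$ is reached at the start of phase $s$. If $\sigma\le2s-1$, then $R_{4s-1}=R_{2s-1}$, and this subspace remains reached.

Otherwise $\dim R_{2s-1}\ge2s-1$. By Lemma 2.4, fewer than $2n$ points fail to be $s$-regular for $R_{2s-1}$. The sets $\Theta$ in the phase are disjoint, so fewer than $2n/q\le2s$ of them contain $q$ or more such points. Each remaining set contains at least $q$ regular points. By Lemma 2.3, at least $2s$ layers of the phase are therefore complete at every subspace containing $R_{2s-1}$.

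By Lemma 4.1, each of these layers advances the chain $(R_i)$ by one step, and the other layers preserve what has been reached. So $R_{4s-1}$ is reached after the phase.

It follows that $R_{2^{h+1}-1}$ is reached at the last layer. This subspace is $R_\sigma$, since $2^{h+1}-1\ge k$. For every nonzero subspace, at least $n$ of the points $1,\dots,2n-1$ are $1$-regular. So the last layer is complete at every nonzero subspace, and it is trivially complete at $\{0\}$. Lemma 4.1 and (2.1) now give (4.1).

There are $4(2^h-1)+1<4k$ layers. Phase $s$ has $4s(4q-1)\le16(n+s)\le24n$ LMIs, because $s\le n/2$. The last layer and the constraint $U\succeq0$ contribute $4n$ more. All points $\theta$ are positive integers not exceeding $12n$, and the nonzero entries of $E_s(\theta)$ have the form $\binom ji\theta^{j-i}$ with $j<n$. This gives the bound on the coefficients. ∎

### 4.2. LMIs of larger order

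**Theorem 4.2.** *Let $1\le k\le n\le d$. There is an explicit layered dual that satisfies (4.1) whenever $\sigma\le k$ and can be written with*

$$O\left(1+n\log\Big(1+\frac k{d-n+1}\Big)\right)$$

*LMIs of order at most $d$. The implied constant is absolute.*

*Proof.* Put $r=d-n$. The case $r=0$ is Theorem 4.1.

Suppose $1\le r\le n$ and $k\le2r$. Use $k$ copies of $\mathcal G^{[r]}$. Lemmas 2.1 and 4.1 give (4.1), with at most $2kn/r+1$ LMIs. This meets the bound because $k/(r+1)\le2$.

Suppose $1\le r\le n$ and $k>2r$. In the construction above, replace each phase with $s\le r$ by $2s$ copies of $\mathcal G^{[r]}$. Such a phase still advances the chain by $2s$ steps. The replacements use at most $8n$ LMIs in total, and at most $\log_2(k/r)$ phases remain. So there are at most $12n+24n\log_2(k/r)$ LMIs, which meets the bound.

If $d>2n$, use $k$ copies of $\mathcal G^{[n]}$. Combine the $k+1$ LMIs into block diagonal ones, $\lfloor d/(2n)\rfloor$ at a time. This leaves $O(1+kn/d)$ LMIs. ∎

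## 5. Lower bounds

We first turn the validity of a scheme into identities between analytic functions. We then test these identities on one program in general position. For this program, every reduction step turns out to need its own share of the LMIs.

### 5.1. Identities satisfied by a scheme

The use of semialgebraic choice in the next lemma is in the spirit of Scheiderer [19].

**Lemma 5.1.** *Suppose a scheme is $1$-exact. Let $X(z)=\operatorname{Diag}(X_1(z),\dots,X_J(z))$ have order $\Delta$, and put $\tau=\Delta+1$. There are an open ball $\Omega\subset\mathbb R^n$, real analytic $\Delta\times\Delta$ matrix functions $G_t,H_t$ on $\Omega$ with $G_0=0$, and real analytic functions $\mu_{ti}$ such that*

$$\operatorname{trace}G_t^TX(z)G_t+\operatorname{trace}G_{t-1}^TX(z)H_t=\sum_{i=1}^\rho\mu_{ti}\,\xi^TY_i(z)\xi+\delta_{t\tau}\,\xi^TY_0(z)\xi\tag{5.1}$$

*for $1\le t\le\tau$, all $\xi\in\Omega$, and all $z\in\mathbb R^\nu$. Here $\delta$ is the Kronecker symbol.*

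*Proof.* Fix $\xi\in\mathbb R^n$. The program with $b=\xi\xi^T$, $A=0$, and $c=0$ has value $0$. Its singularity degree is at most one, since $R_1=R_2=\xi^\perp$. Thus

$$\min\{\xi^TY_0(z)\xi:\ z\in Z,\ X(z)\succeq0\}=0,$$

where $Z$ is the nonempty affine space defined by $\xi^TY_i(z)\xi=0$ for $1\le i\le\rho$.

After parametrizing $Z$, this is a program of the form (P), of order $\Delta$, up to a sign and a constant in the objective. Let $(R'_t)$ be its chain of subspaces, which is constant from $t=\Delta$ on. There are $U_t\succeq0$ and $V_{t-1}\in\mathcal T(R'_{t-1})$, with $\mathcal R(U_t)=R'_t$ for $t<\tau$, such that

$$\operatorname{trace}(U_t+V_{t-1})X(z)=\delta_{t\tau}\,\xi^TY_0(z)\xi\qquad(z\in Z).$$

For $t<\tau$ this follows from the definition of the chain. For $t=\tau$ it follows from an optimal solution of (DRP) and (2.1).

Write $U_t=G_tG_t^T$ and $V_{t-1}=\frac12(G_{t-1}H_t^T+H_tG_{t-1}^T)$. An affine function that vanishes on $Z$ is a linear combination of the functions defining $Z$. So (5.1) has a solution at $\xi$.

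Both sides of (5.1) are affine in $z$. It therefore amounts to finitely many polynomial equations in $(\xi,G,H,\mu)$, solvable for every $\xi$. A surjective semialgebraic map has a semialgebraic section, and a semialgebraic map on $\mathbb R^n$ is analytic on a dense open set [2]. Choose $\Omega$ inside that set. ∎

### 5.2. Restriction to general subspaces

Below, restriction to a subspace means restriction to its intersection with $\Omega$. This intersection is connected, so a product of a nonzero scalar analytic function and a nonzero analytic function on it is nonzero.

The next lemma is related to hyperplane restriction theorems for holomorphic maps, such as that of Gao and Ng [7]. We prove the form that we need.

**Lemma 5.2.** *Let $1\le k<n$ and $e=n-k$. Suppose we are given finitely many finite-dimensional spaces $\Phi$ of analytic vector-valued functions on $\Omega$. There are linear coordinates $\xi=(u_1,\dots,u_k,v)$, $v\in\mathbb R^e$, such that, with*

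$$M_i=\{u_1=\dots=u_i=0\},\qquad M=M_k,\qquad\partial_i=\partial/\partial u_i,$$

*the subspace $M$ meets $\Omega$ and the following hold for each $\Phi$ and $1\le i\le k$.*

1. *If $\phi\in\Phi$ vanishes on $M_i$, then $(f\,\partial_w\phi)|_{M_i}\in\Phi|_{M_i}$ for every direction $w$ and every linear form $f$.*
2. *If $\dim\Phi\le\binom{e+1}2$, and $\phi\in\Phi$ vanishes on $M_i$ but not on $M_{i-1}$, then $\partial_i\phi|_M\ne0$.*

*Proof.* Consider the flags $M_i=gM_i^0$, where $(M_i^0)$ is the coordinate flag and $g$ ranges over the open set of invertible matrices with $M_k\cap\Omega\ne\emptyset$. For $0\le i<l\le k$ and $r\ge1$, let $\Phi(g;i,l,r)$ consist of those $\phi\in\Phi$ whose restriction to $M_i$ vanishes to order at least $r$ along $M_l$.

Locally in $g$, this subspace is the common kernel of linear functionals that depend continuously on $g$. Indeed, by analyticity it suffices to evaluate the relevant derivatives of $\phi\circ g$ on a small fixed ball of $M_l^0$. Its dimension is therefore upper semicontinuous, and so locally constant on a dense open set. On that set the subspace varies continuously. By Baire's theorem, we may fix $g$ in all of these countably many sets.

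We claim that

$$\phi\in\Phi(g;i,l,r),\quad w\in M_i\quad\Longrightarrow\quad(f^r\partial_w^r\phi)|_{M_l}\in\Phi|_{M_l}\tag{5.2}$$

for every linear form $f$. For small $\epsilon$, the map $g_\epsilon\xi=\xi+\epsilon f(\xi)w$ is invertible and preserves $M_i$. By continuity, there are $\phi_\epsilon\in\Phi(g_\epsilon g;i,l,r)$ that tend to $\phi$. For $\xi\in M_l\cap\Omega$, Taylor's formula at $g_\epsilon\xi$ gives

$$\phi_\epsilon(\xi)=\frac{(-\epsilon f(\xi))^r}{r!}\big(\partial_w^r\phi(\xi)+o(1)\big).$$

Divide by $\epsilon^r$. The finite-dimensional space $\Phi|_{M_l}$ is closed under pointwise limits, so (5.2) follows. Part 1 is the case of (5.2) with $i=0$ and $r=1$.

In part 2, suppose $\partial_i\phi|_M=0$. Then $\phi|_{M_{i-1}}$ vanishes along $M$ to an exact finite order $r\ge2$. Choose $w\in M_{i-1}$ with $\partial_w^r\phi|_M\ne0$. The powers $f^r$ span the forms of degree $r$, so (5.2) gives

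$$\dim\Phi|_M\ge\binom{e+r-1}r\ge\binom{e+1}2.$$

Since $\phi\ne0$ restricts to zero on $M$, we obtain $\dim\Phi>\binom{e+1}2$, a contradiction. ∎

### 5.3. Counting the LMIs

**Theorem 5.1.** *Let $1\le k<n$ and $e=n-k$. Consider a $k$-exact scheme of order $n$ whose LMIs have orders $d_1,\dots,d_J\le d$.*

1. *If $d\le\binom{e+1}2$, then $\sum_jd_j\ge ke$.*
2. *If $d<2e$, then $d\ge n$ and*
$$J\ge\sum_{i=1}^k\frac e{d-n+i}.$$

*Both bounds remain true if LMIs of order at most $e$ are not counted.*

*Proof.* Since $2e-1\le\binom{e+1}2$, we have $d\le\binom{e+1}2$ in both parts.

**Step 1: choice of coordinates.** Apply Lemma 5.1. Let $G_{tj}$ and $H_{tj}$ consist of the $d_j$ rows of $G_t$ and $H_t$ that belong to the $j$th LMI. For $p\in\mathbb R^{d_j}$, put

$$\phi_{jt}(p)=(G_{0j}^Tp,\dots,G_{tj}^Tp),\qquad\Phi_{jt}=\{\phi_{jt}(p):p\in\mathbb R^{d_j}\}.$$

Then $\dim\Phi_{jt}\le d_j$. Choose coordinates as in Lemma 5.2 for all these spaces.

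If $\phi\in\Phi_{jt}$ vanishes on $M$, define its *depth* to be the least $i$ such that it vanishes on $M_i$. A function of depth $i$ satisfies

$$\partial_l\phi|_M=0\quad(l>i),\qquad\partial_i\phi|_M\ne0\quad\text{if }i\ge1.\tag{5.3}$$

For $t,i\ge1$, let $C_{jti}$ be the space of those $p$ for which $\phi_{j,t-1}(p)$ vanishes on $M_i$. Let $\Psi_{jti}$ be the span of the scalar functions

$$\big\langle\partial_iG_{t-1,j}^Tp,\ H_{tj}^Tp\big\rangle\big|_M\qquad(p\in C_{jti}).$$

There are finitely many sums $\Psi$ of spaces $\Psi_{jti}$. Choose $e-1$ points of $M\cap\Omega$ such that evaluation at these points is injective on every such sum of dimension less than $e$. This is possible because each sum requires only that one nonzero analytic determinant does not vanish.

Let $a=a(v)$ be a nonzero linear form that vanishes at these points. For every such sum $\Psi$ and every analytic function $\lambda$ on $M\cap\Omega$,

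$$\lambda\ne0,\quad\lambda a\in\Psi\quad\Longrightarrow\quad\dim\Psi\ge e.\tag{5.4}$$

**Step 2: the test program.** We use a variant of Sturm's example of large singularity degree [20]. Identify symmetric matrices with quadratic forms, and put

$$q_1=u_1^2,\qquad q_{i+1}=u_{i+1}^2+u_ia\quad(1\le i<k),\qquad y=u_ka.$$

Take $b=0$, let the $Q_i$ span $\{q_1,\dots,q_k\}^\perp$, and let $c=A^*y$. Then $\mathcal N=\operatorname{span}\{q_1,\dots,q_k\}$.

Since $u_ia\in\mathcal T(M_i^\perp)$, induction gives $R_i\supset M_i^\perp$ for $i\le k$. Every matrix in $\mathcal P(M)$ is a feasible slack, so all $R_i$ lie in $M^\perp$. Hence $\sigma\le k$ and $\mathcal P^f=\mathcal P(M)$. As $y\in\mathcal T(M^\perp)$, the value of the program is $0$.

By $k$-exactness, its extended dual has a feasible point $z$. Thus $Y_i(z)\in\mathcal N$ for $i\ge1$, and $Y_0(z)\in y+\mathcal N$. Write $X_j(z)=\sum_{p\in P_j}pp^T$ with $P_j$ finite. Then (5.1) becomes

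$$\sum_j\sum_{p\in P_j}\Big(\|G_{tj}^Tp\|^2+\langle G_{t-1,j}^Tp,H_{tj}^Tp\rangle\Big)=\sum_{l=1}^k\lambda_{tl}\,q_l+\lambda_{t,k+1}\,y,\tag{5.5}$$

where the $\lambda_{tl}$ are analytic on $\Omega$ and $\lambda_{t,k+1}=\delta_{t\tau}$.

The right side vanishes on $M$. By induction on $t$, every $\phi_{jt}(p)$ with $p\in P_j$ vanishes on $M$. Let $\iota(t)$ be the largest depth of these functions, over all $j$ and $p\in P_j$, or zero if there are none. Then $\iota(0)=0$ and $\iota$ is nondecreasing.

Differentiating (5.5) with respect to $u_i$ and restricting to $M$ gives

$$\sum_j\sum_{p\in P_j}\langle\partial_iG_{t-1,j}^Tp,H_{tj}^Tp\rangle=\lambda_{t,i+1}\,a\quad\text{on }M\qquad(1\le i\le k).\tag{5.6}$$

**Step 3: the depth grows by at most one.** Suppose $t<\tau$ and $i=\iota(t-1)<\iota(t)=l$. We show that

$$l=i+1,\qquad\lambda_{t,i+1}|_M\ne0.\tag{5.7}$$

Choose $\phi=\phi_{jt}(p)$ of depth $l$, with $p\in P_j$. By (5.3), there is a point $\xi_0=(0,v)\in M\cap\Omega$ at which $\partial_l\phi$ and $a$ are both nonzero. Keeping $v$ fixed, define a curve through $\xi_0$ by

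$$u_1=\dots=u_i=0,\qquad u_k=\epsilon,\qquad u_h=-u_{h+1}^2/a(v)\quad(i<h<k).$$

On this curve $q_{i+1}=u_{i+1}^2$, and every other $q_h$ is zero. The curve lies in $M_i$, so all the functions $\phi_{j',t-1}(p')$ with $p'\in P_{j'}$ vanish on it. Therefore (5.5) gives

$$\|\phi\|^2\le\lambda_{t,i+1}\,u_{i+1}^2$$

on the curve.

On the other hand, $\phi$ vanishes on $M_l$, and $u_h=o(u_l)$ for $h<l$ as $\epsilon\to0$. So $\phi=u_l\big(\partial_l\phi(\xi_0)+o(1)\big)$ on the curve. The last inequality forces $l=i+1$ and $\lambda_{t,i+1}(\xi_0)>0$. This proves (5.7).

**Step 4: the LMIs used at each depth.** For $t=\tau$ and $i=k$, the right side of (5.6) is $a\ne0$. By (5.3), this forces $\iota(\tau-1)=k$. Step 3 now shows that $\iota$ takes every value $0,\dots,k$ on $\{0,\dots,\tau-1\}$.

For $1\le i\le k$, let $t_i$ be the largest $t\le\tau$ with $\iota(t-1)=i$. Then $t_1<\dots<t_k=\tau$, and $\lambda_{t_i,i+1}|_M\ne0$ for every $i$. Put

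$$I_i=\{j:\ \phi_{j,t_i-1}(p)\text{ has depth }i\text{ for some }p\in P_j\}.$$

In (5.6) with $t=t_i$, only indices $j\in I_i$ contribute, and $P_j\subset C_{jt_ii}$. By (5.4),

$$\sum_{j\in I_i}\dim\Psi_{jt_ii}\ge e.\tag{5.8}$$

In particular, $I_i\ne\emptyset$.

**Step 5: an LMI cannot serve many depths.** Suppose $j$ belongs to $I_{i_1},\dots,I_{i_r}$, where $i_1<\dots<i_r$ and $r\geq1$. Let $p_1,\dots,p_r\in P_j$ be corresponding vectors, and put

$$\psi_\alpha=\partial_{i_\alpha}\phi_{j\tau}(p_\alpha)|_M.$$

Consider the components of these functions that come from $G_{tj}$ with $t<t_{i_\alpha}$. By (5.3), these components are not all zero in $\psi_\alpha$. They are all zero in $\psi_\beta$ for $\beta>\alpha$, because $\iota(t_{i_\alpha}-1)=i_\alpha<i_\beta$.

So a relation $\sum_\alpha f_\alpha\psi_\alpha=0$, with linear forms $f_\alpha$ on $M$, gives successively $f_1=0,\dots,f_r=0$. By part 1 of Lemma 5.2, $\dim\Phi_{j\tau}|_M\ge re$. The nonzero function $\phi_{j\tau}(p_1)$ restricts to zero on $M$, so

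$$d_j>re.\tag{5.9}$$

Summing over $j\in\bigcup_i I_i$ proves part 1. Every LMI counted here has order greater than $e$.

**Step 6: an LMI contributes little at one depth.** Now let $d<2e$. By (5.9), the sets $I_i$ are disjoint. Fix $j\in I_i$ and write $t=t_i$, $\Phi=\Phi_{j,t-1}$, and $C=C_{jti}$.

The space $\Phi$ contains a function of depth $i$. By (5.3) and part 1 of Lemma 5.2, $\dim\Phi|_{M_i}\ge n-i$. Since $C$ is the kernel of $p\mapsto\phi_{j,t-1}(p)|_{M_i}$,

$$1\le\dim C\le d-n+i.\tag{5.10}$$

Taking $i=1$ shows that $d\ge n$.

Next, the functions $\partial_i\phi_{j,t-1}(p)|_M$ with $p\in C$ are all proportional. Suppose two of them, $\psi$ and $\psi'$, were independent. If linear forms satisfy $f_1\psi=f_2\psi'\ne0$ and $f_3\psi=f_4\psi'$, then $f_1f_4=f_2f_3$. As $f_1$ and $f_2$ are not proportional, $f_3$ is a multiple of $f_1$.

So the two $e$-dimensional spaces $\{f\psi\}$ and $\{f\psi'\}$ meet in dimension at most one. Both lie in $\Phi|_M$ by Lemma 5.2. This gives $\dim\Phi>\dim\Phi|_M\ge2e-1$, contrary to $d<2e$.

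Hence the functions $\partial_iG_{t-1,j}^Tp|_M$ with $p\in C$ are constant multiples of a single function $\gamma$. It follows that

$$\Psi_{jti}\subset\{\langle\gamma,H_{tj}^Tp\rangle|_M:\ p\in C\}.$$

By (5.8) and (5.10), $|I_i|\,(d-n+i)\ge e$. Adding the sizes of the disjoint sets $I_i$ proves part 2. ∎

Let $J(n,k,d)$ be the least number of LMIs in a $k$-exact scheme of order $n$ whose LMIs have order at most $d$. Set it equal to $\infty$ if there is no such scheme.

**Theorem 5.2.** *Let $n\ge2$ and $1\le k\le n$. If $d<n$, then $J(n,k,d)=\infty$. If $d\ge n$, then, with absolute constants,*

$$J(n,k,d)=\Theta\left(1+n\log\Big(1+\frac k{d-n+1}\Big)\right).$$

*In particular, $J(n,n,n)=\Theta(n\log n)$.*

*Proof.* A $k$-exact scheme is $k'$-exact for $k'\le k$. So the case $d<n$ follows from part 2 of Theorem 5.1 with $k=1$. (It can also be deduced from [1].) For $d\ge n$, the upper bound is Theorem 4.2.

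For the lower bound, $J\ge1$ accounts for the constant term and for $n\le3$. Let $n\ge4$, and apply Theorem 5.1 with $\kappa=\min\{k,\lfloor n/4\rfloor\}$ in place of $k$. Then $\kappa\ge k/7$ and $e=n-\kappa\ge3n/4$. Logarithms below are natural.

If $d<2e$, part 2 and the concavity of the logarithm give

$$J\ge e\log\Big(1+\frac\kappa{d-n+1}\Big)\ge\frac{3n}{28}\log\Big(1+\frac k{d-n+1}\Big).$$

If $d\ge2e$, then $Jd\ge\kappa e$. This follows from part 1 when $d\le\binom{e+1}2$, and from $\binom{e+1}2\ge\kappa e$ otherwise. Since $d\le3(d-n+1)$ in this case,

$$J\ge\frac{kn}{28(d-n+1)}\ge\frac n{28}\log\Big(1+\frac k{d-n+1}\Big).\qquad ∎$$

## 6. Homogeneous cones

Now replace $\mathcal P$ in (P) by a closed convex cone $K$ in a Euclidean space $\mathcal Y$. Define $\mathcal N$ and the minimal cone $K^f$ as before. We assume the following.

- $K$ is *nice*: $F^+=K^++F^\perp$ for every face $F$ of $K$.
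- $K^+=\{y:\Lambda y\succeq0\}$ for an injective linear map $\Lambda:\mathcal Y\to\mathcal S_N$ whose range contains a positive definite matrix.

Both hold when $K$ is homogeneous, that is, a proper cone whose automorphisms act transitively on its interior. Such cones are nice [5]; see also [13, section 1]. Their polars are homogeneous, and Chua [4] proved that every homogeneous cone has a representation of the second kind with $N\le\dim\mathcal Y$.

Let $H_1,\dots,H_{N^2}$ be the matrix units of order $N$. Define $\mathcal G_K$ as the set of pairs $(u,v)$ for which there are $x_j\in\mathcal Y$ with

$$u+x_j\in K^+\ \ (1\le j\le N^2),\qquad u-\sum_jx_j\in K^+,\qquad\Lambda v=\sum_j\big(H_j(\Lambda x_j)+(\Lambda x_j)H_j^T\big).$$

The map $\Lambda$ appears only in linear equations.

**Theorem 6.1.** *Let $K$ satisfy the two assumptions, and let the primal be feasible with finite value. Form (LD) with $K^+$ in place of $\mathcal P$ and with $N$ copies of $\mathcal G_K$. Its multiplier set is $(K^f)^+$. It is therefore a strong dual, consisting of linear equations and $N^3+N+1$ memberships in $K^+$.*

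*Proof.* The range of $\Lambda$ contains a positive definite matrix, so $\Lambda^*\mathcal P$ is closed and equals $K$. For $u\in K^+$, put $F(u)=K\cap u^\perp$ and $R=\mathcal R(\Lambda u)$. Then

$$F(u)=\Lambda^*\mathcal P(R^\perp),\qquad F(u)^\perp=\{v:\Lambda v\in\mathcal T(R)\}.\tag{6.1}$$

By Lemma 2.2, $(u,v)\in\mathcal G_K$ implies $u\in K^+$ and $v\in F(u)^\perp$. Conversely, for such $u,v$ we can write $\Lambda v=H(\Lambda u)+(\Lambda u)H^T$ with $H=\sum_j\gamma_jH_j$. The choice $x_j=\gamma_ju$ shows that $(\alpha u,v)\in\mathcal G_K$ for large $\alpha$.

In a solution of (3.1), a feasible slack orthogonal to $u_{\ell-1}$ is orthogonal to $v_{\ell-1}$, and hence to $u_\ell$. Thus $K^f\subset F(u_\ell)$ for all $\ell$, and every multiplier lies in $(K^f)^+$.

For the reverse inclusion, we build a solution starting from $u_0=0$. If $F(u_\ell)=K^f$, put $v_\ell=0$ and $u_{\ell+1}=u_\ell$.

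Otherwise, separation as in Lemma 3.1 gives an element of $\mathcal N\cap F(u_\ell)^+$ outside $F(u_\ell)^\perp$. By niceness it equals $u'+v$ with $u'\in K^+$ and $v\in F(u_\ell)^\perp$. For $\ell=0$ we have $v=0$, since $\Lambda$ is injective. Scale the earlier variables so that $(u_\ell,v)\in\mathcal G_K$, and put $v_\ell=v$ and $u_{\ell+1}=u_\ell+u'$. Then $F(u_{\ell+1})\subsetneq F(u_\ell)$, so (6.1) gives $\operatorname{rank}\Lambda u_{\ell+1}>\operatorname{rank}\Lambda u_\ell$.

The rank cannot exceed $N$, and $F(u)=\{0\}$ at full rank. Hence $F(u_N)=K^f$. After one more scaling, $v_N$ can be any element of $(K^f)^\perp$. Niceness gives $(K^f)^+=K^++(K^f)^\perp$, which completes the proof. ∎

In particular, a feasible symmetric cone program with finite value has a strong dual of polynomial size over copies of its own cone.

## 7. Conclusion

The multipliers of the regularized dual can be written explicitly without increasing the matrix order. Among extended duals that are strong for all feasible programs of order $n$ with finite value, this takes $\Theta(n\log n)$ LMIs, compared with $\Theta(n)$ when order $2n$ is allowed.

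The smaller order comes with more scalar variables. The dual of Theorem 4.1 has $O(n^3\log(k+1))$ of them, while Ramana's dual with $k$ layers has $O(kn^2)$. We make no claim about the complexity of solving either program.

The lower bounds concern the form (ED), and their test programs have $m$ of order $n^2$. They leave open whether fewer LMIs suffice when $m$ is small, or when the data may enter the dual in other ways.
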